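# Near-optimal sample complexity for combinatorial bandit multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial bandit multiple testing, each query reveals the rewards of a set of arms chosen from a fixed family, and rewards revealed together may be arbitrarily dependent. Xu, Wang and Ramdas showed how to control the false discovery rate (FDR) in this setting, but proved a sample complexity bound only when one arm is queried at a time. We prove a gap-dependent bound for every family, under arbitrary dependence within a round. Our algorithm does not know the gaps. For every gap profile, it is within three iterated logarithms (of the number of arms, the number of allowed queries and the inverse gap) of the best algorithm that knows the profile. We also identify the leading constant of the minimax sample complexity in a regime that includes all regular graphs of growing degree. For single-arm queries, our bound replaces the $\log k$ of the earlier theorem by $\log\log k$, where $k$ is the number of arms. No algorithm that rejects by unweighted BH or e-BH can attain these guarantees.

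## 1 Introduction to combinatorial bandit multiple testing

One experiment often bears on several hypotheses. A sensor reports on itself and its neighbors, and an assay measures a whole panel of markers. The scientist pays for each experiment, so she would like to choose experiments that serve many unresolved hypotheses at once. This is hard to plan, because she does not know how much data each hypothesis will need, or how simultaneous measurements are correlated. We ask how many experiments it takes to find most of the real effects while controlling the FDR.

**Past work.** Jamieson and Jain [12], henceforth JJ, gave sample complexity bounds for bandit FDR control with one arm per round. Xu, Wang and Ramdas [20], henceforth XWR, applied the e-BH procedure [19] to e-processes and obtained FDR control for general queries and arbitrary dependence. Their Theorem 1 matches the single-arm bound of JJ, and they leave the sample complexity of the general setting open. Later work retains single-arm queries. Katz-Samuels and Jamieson [13] study the time to find a given number of non-nulls. Lin et al. [15] bound the time to find all non-nulls for general e-processes, with factors of $\log k$.

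Richer queries have been studied for other goals. Russo et al. [18] give a best-arm algorithm for feedback graphs that is optimal as the error probability vanishes on a fixed instance. Cohen and Zhao [5] study anomaly search in a similar limit. Such limits hide the cost of multiplicity. Fractional domination numbers appear in regret bounds for feedback graphs [4]. Closest to our formula is the work of Chen, He and Zhang [3]. For disjoint groups $K$, they show that finding an $\epsilon$-best arm at constant confidence takes $\Theta(\epsilon^{-2}\sum_K\log(|K|+1))$ queries.

**Our contribution.** We extend Theorem 1 of XWR to the combinatorial setting and sharpen it in its own setting.

(a) One algorithm satisfies a gap-dependent bound and a gap-free bound for every family of queries (Theorem 1). The main step is to learn a schedule for overlapping queries when the gaps are unequal and unknown.

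(b) A lower bound for all algorithms holds for every family and every gap profile (Theorem 2). It gives near-optimality of the first bound and, in a broad regime, the exact constant of the second (Corollary 1).

(c) Unweighted BH and e-BH can lose a factor of $\log k$, whatever the exploration rule (Proposition 4).

**Formal problem setup.** There are $k$ arms and a known family $\mathcal K\subseteq 2^{[k]}$ of *superarms* whose union is $[k]$. In round $t$ the algorithm queries some $K_t\in\mathcal K$, sees $X_{i,t}$ for $i\in K_t$, and outputs a rejection set $\mathcal S_t$. To query a single arm means to query a superarm containing it and ignore the other rewards. Let $(\mathcal F_t)$ be the filtration of the observed data, with all private randomness in $\mathcal F_0$. We assume only that
$$\mathbb E\big[e^{\lambda(X_{i,t}-\mu_i)}\mid\mathcal F_{t-1}\big]\le e^{\lambda^2/2}\qquad\text{for all } i,\ t \text{ and }\lambda\in\mathbb R. \tag{1}$$
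This covers i.i.d. reward vectors with 1-sub-Gaussian marginals and any joint law.

The nulls are $\mathcal H_0=\{i:\mu_i\le0\}$, and $\mathcal H_1=[k]\setminus\mathcal H_0$. Define
$$\mathrm{FDP}(\mathcal S)=\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{FDR}(\mathcal S)=\mathbb E\,\mathrm{FDP}(\mathcal S),\qquad \mathrm{TPR}(\mathcal S)=\mathbb E\,\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|}.$$

Let $d$ be the largest size of a superarm, and let $D$ be the largest number of maximal superarms containing one arm. We write $L(x)=\log(e+\log x)$ for the iterated logarithm. For a nonnegative vector $y$, put $y(A)=\sum_{i\in A}y_i$, and let $|y|$ be the sum of all entries. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c_\gamma$ denotes a constant depending only on $\gamma$.

## 2 Technical preliminaries

### 2.1 Concentration and change of measure

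We use three standard facts. The first is Ville's inequality applied to the supermartingale given by (1).

**Fact 1** (see [10]). *Let $\sigma$ be a finite stopping time. Suppose some rewards of arm $i$ after time $\sigma$ are recorded, by a predictable rule. Let $m\ge1$ and $u>0$ be $\mathcal F_\sigma$-measurable. Given $\mathcal F_\sigma$, the probability that at least $m$ rewards are recorded and the first $m$ have mean at least $\mu_i+u$ is at most $e^{-mu^2/2}$. The same bound holds for mean at most $\mu_i-u$.*

**Fact 2** (Chernoff bounds). *Let $Z$ be a sum of independent $[0,1]$-valued variables, and let $\gamma\in(0,1)$. Then $\mathbb P(Z\le(1-\gamma)\mathbb EZ)\le e^{-\gamma^2\mathbb EZ/2}$. If $\lambda\ge\mathbb EZ$, then $\mathbb P(Z\ge(1+\gamma)\lambda)\le e^{-\gamma^2\lambda/3}$.*

**Fact 3** (Chain rule and data processing, as in [14, Lemma 1]). *Let $\mathbb P$ and $\mathbb P'$ have independent unit-variance Gaussian rewards, and differ only by a shift $g$ in the mean of arm $i$. Let $N_i$ count the observations of arm $i$ in the first $T$ rounds. For every $A\in\mathcal F_T$,*
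$$g^2\,\mathbb E[N_i]/2\ge \mathrm{kl}\big(\mathbb P(A),\mathbb P'(A)\big),$$
*where $\mathrm{kl}$ is the binary relative entropy.*

### 2.2 Fractional versus entropic covering

A *packing* is an element of $\mathcal Y=\{y\ge0: y(K)\le1\text{ for all }K\in\mathcal K\}\subseteq[0,1]^k$. If a sequence of $T$ queries observes each arm $i$ exactly $N_i$ times, then
$$\sum_i y_iN_i\le T\qquad\text{for every }y\in\mathcal Y. \tag{2}$$
For $n\in(0,\infty)^k$, define
$$\rho(n)=\max_{y\in\mathcal Y}\sum_i n_iy_i,\qquad \Phi(n)=\max_{y\in\mathcal Y}\sum_i n_iy_i\log\frac e{y_i}.$$
We write $\rho$ and $\Phi$ when $n=(1,\dots,1)$.

The number $\rho(n)$ is the least fractional number of queries that observes each arm $i$ at least $n_i$ times. The entropic version $\Phi(n)$ also charges for multiplicity: an arm given a share $y_i$ of the error budget needs $\log(1/y_i)$ further units of evidence. A related entropy on packing polytopes is studied in [6].

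**Proposition 1.** *Both functionals are monotone and positively homogeneous in $n$. Moreover:*

1. *$\max_in_i\le\rho(n)\le\Phi(n)\le\sum_in_i$, and $\Phi\ge\log(ek)$.*
2. *There is $z\in[0,\infty)^{\mathcal K}$ with $|z|=\rho$ and $\sum_{K\ni i}z_K\ge1$ for all $i$.*
3. *The maximizer $y$ for $\Phi(n)$ is positive. There is $x\in[0,\infty)^{\mathcal K}$ with $|x|\le\Phi(n)$ and $\sum_{K\ni i}x_K=n_i\log(1/y_i)$ for all $i$.*

All proofs are in the appendices.

## 3 Linking exploration and evidence through a packing

Our exploration components produce a packing $y$ and a list of candidates. A null arm $i$ enters the list with probability at most $\eta y_i$. A list much longer than $\eta|y|$ is therefore mostly non-null, while a short list is cheap to check one arm at a time. The same division into a random step and a cleanup step underlies the alteration bound for dominating sets [1].

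**Evidence component.** Algorithm 1 decides which candidates to reject. It combines repeated thresholding [9, 16] with the self-consistency argument for FDR control [2]. Unequal shares of the error budget are used as in weighted BH and e-BH [8, 19].

> **Algorithm 1: $\mathrm{Confirm}(\mathcal C,s,\epsilon,\eta)$**, for $s>0$, $\epsilon\in(0,1]$ and $\eta\in(0,1/27]$.
>
> Set $\mathcal C_0=\mathcal C$ and $\ell=\log(1/\eta)$. For $u=0,1,\dots$, with $v_u=\eta^{2^u-1}$:
> 1. If $\mathcal C_u=\emptyset$ or $|\mathcal C_u|\ge sv_u$, return $\mathcal C_u$.
> 2. Otherwise, query each arm of $\mathcal C_u$ another $M_u=\lceil2^{u+4}\epsilon^{-2}\ell\rceil$ times. Let $\mathcal C_{u+1}$ consist of those arms whose $M_u$ new rewards have mean at least $\epsilon/2$.

**Proposition 2.** *Algorithm 1 uses at most $19s\epsilon^{-2}\ell$ rounds. Conditionally on the past at the time of the call, its output has expected FDP at most $2|\mathcal C\cap\mathcal H_0|/s$. It contains any given $i\in\mathcal C$ with $\mu_i\ge\epsilon$ with conditional probability at least $1-\eta$.*

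**Exploration components.** There are two. Each runs in epochs $r=1,2,\dots$, and epoch $r$ uses
$$\eta=\eta_r=\delta/(r+2)^3,\qquad \ell=\ell_r=\log(1/\eta_r).$$

### 3.1 Exploring with a fixed design

Take $z$, $y$ and $x$ from Proposition 1 with $n=(1,\dots,1)$, and fix $\beta\in(0,1/4]$.

> **Algorithm 2: epoch $r$ of the fixed design**, with $\epsilon=\epsilon_r=(1+\beta)^{-r}$.
> 1. Put $a=2\epsilon^{-2}/(1-\beta)$. Make independent random screening queries until, counting earlier epochs, $\lceil a|x|\rceil$ have been drawn from $x/|x|$ and $\lceil a\beta^{-2}\ell\rho\rceil$ from $z/\rho$.
> 2. Let $N_i$ and $\hat\mu_i$ be the number and mean of all screening rewards of arm $i$. Set
> $$\mathcal C=\{i:\ N_i\ge2\epsilon^{-2}(\log(1/y_i)+\beta^{-2}\ell),\ \ \hat\mu_i\ge\epsilon\}.$$
> 3. Reject $\mathrm{Confirm}(\mathcal C,\rho,\epsilon,\eta)$.

### 3.2 Exploring with a learned design

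With unequal gaps, the best schedule depends on the unknown means. This is a noisy relative of non-clairvoyant polytope scheduling [11]. Resolving one scale of gaps at a time would be wasteful, since one query may serve many scales.

We instead run a pilot in the style of multiplicative-weights covering algorithms [7, 17]. An arm's weight falls when the arm appears to have received enough data, and rises otherwise. The pilot's schedule is then replayed on fresh data, so mistakes in the pilot affect power but not validity.

In epoch $r$, set
$$B=2^r,\quad P=\lceil\log_2d\rceil,\quad H=\sum_{p=1}^P\frac1p,\quad h=\big\lceil2\log\big(e(P+4)(2r+3)\big)\big\rceil,\quad m=\Big\lceil\frac{4\ell}h\Big\rceil.$$
Note that $h\ge8$. The *checkpoints* are $t_j=8h4^j$ for $j\ge0$. There are $P+4m$ phases. Phase $q$ has allowance $A_q=B/((P+1-q)H)$ if $q\le P$, and $A_q=B/(4m)$ otherwise.

> **Algorithm 3: epoch $r$ of the learned design.**
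>
> *Pilot.* Set $y_i=2^{-P}$ for all $i$. For each phase $q=1,\dots,P+4m$:
> 1. Set $U=\emptyset$. Every arm starts unsettled, with no recorded rewards. An arm *settles* if, for some $j$, its first $t_j$ recorded rewards have a mean of absolute value at least $2^{-j}$.
> 2. For each level $j=0,\dots,r$, call an arm *open* if it is unsettled and has fewer than $t_j$ recorded rewards.
>    - While the open arms of some $K\in\mathcal K$ have total weight above $1/4$: if this phase has made $\lfloor A_q\rfloor$ queries, go to step 3; otherwise query $K$ and record the rewards of its open arms.
>    - When no such $K$ remains, level $j$ is *completed*. Replace $U$ by the set of open arms.
> 3. Double $y_i$ for $i\in U$. Halve $y_i$ for $i\notin U$, and say that these arms are *credited*.
>
> *Replay.* Repeat all queries of the pilot. Let $N_i$ and $\hat\mu_i$ be the number and mean of the new rewards of arm $i$. Using the final $y$, set $\theta_i=\sqrt{2\log(1/(\eta y_i))/N_i}$, which is infinite if $N_i=0$.
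>
> *Rejection.* For $j=1,\dots,r$, let $G_j=\{i:2^{-j}<\theta_i^2\le2^{1-j}\}$. If $G_j\neq\emptyset$, reject $\mathrm{Confirm}(\{i\in G_j:\hat\mu_i\ge\theta_i\},\,y(G_j),\,2^{-j/2},\,\eta)$.

Algorithm 3 accesses $\mathcal K$ only by finding superarms of maximum weight. By convention, an epoch that makes no query idles for one round.

### 3.3 FDR control for the combined algorithm

Given $\gamma\in(0,1]$, fix $\beta\le1/4$ such that $1/\beta$ is an integer and $2(1+\beta)^4/(1-\beta)^2\le2+\gamma$. The *combined algorithm* gives every $(1/\beta)$-th round to Algorithm 3 and all other rounds to Algorithm 2. Its rejection set $\mathcal S_t$ is the union of everything rejected by time $t$.

**Proposition 3.** *Under (1), the combined algorithm satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$. In particular, $\mathrm{FDR}(\mathcal S_\tau)\le\delta$ for every stopping time $\tau$.*

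## 4 Sample complexity guarantees for dependent sub-Gaussian arms

For a resolution $\Delta\in(0,1]$, define
$$\Delta_i=(|\mu_i|\vee\Delta)\wedge1,\qquad n_i=\Delta_i^{-2}.$$
Suppose the means lie in $[-1,1]$ and $\Delta$ is the smallest non-null mean. Then these gaps agree with those of JJ up to a factor of two, and the earlier guarantee reads as follows.

**Fact 4** (XWR, Theorem 1; also JJ). *For single-arm queries and i.i.d. rewards, there is an algorithm with FDR at most $\delta$ at all stopping times that, with probability at least $1-\delta$, reaches TPR at least $1-\delta$ after*
$$T\lesssim\Big(\sum_i\Delta_i^{-2}\big(L(1/\Delta_i)+\log(k/\delta)\big)\Big)\wedge k\Delta^{-2}\big(L(1/\Delta)+\log(1/\delta)\big)$$
*rounds.*

Our main result removes the restriction on the queries.

**Theorem 1.** *Fix any family $\mathcal K$, any $\delta\in(0,1/2]$ and any $\gamma\in(0,1]$. Under (1), the combined algorithm has nested rejection sets and satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$. For every $\Delta\in(0,1]$ and every arm $i$ with $\mu_i\ge\Delta$, we have $\mathbb P(i\in\mathcal S_t)\ge1-\delta$ for all $t\ge T_1\wedge T_2$, where*
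$$T_1=c_\gamma\Big[\rho(n)\log(1/\delta)+\Phi(n)\,L(d)\,L(k/\Delta)\Big],$$
$$T_2=\Delta^{-2}\Big[(2+\gamma)\,\Phi+c_\gamma\,\rho\,\big(\log(1/\delta)+L(1/\Delta)\big)\Big].$$
*In particular, if all non-null means are at least $\Delta$, then $\mathrm{TPR}(\mathcal S_t)\ge1-\delta$ for all $t\ge T_1\wedge T_2$.*

To compare with Fact 4, take single-arm queries and $\gamma=1$. Then $d=1$ and $\rho(n)=\Phi(n)=\sum_in_i$, so $T_2$ is the second bound of Fact 4. For the first bound, arms with $\Delta_i\le k\Delta$ satisfy $L(k/\Delta)\le2L(k)+L(1/\Delta_i)$. The other arms together contribute no more than the arm with gap $\Delta$. Hence
$$T_1\lesssim\sum_i\Delta_i^{-2}\big(L(1/\Delta_i)+L(k)+\log(1/\delta)\big),$$
which is the first bound of Fact 4 with $\log k$ replaced by $L(k)$.

## 5 Lower bounds and illustrative examples

The next result applies to all algorithms, including those that know the gaps and control the FDR only at one fixed time.

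**Theorem 2.** *Let $\delta\in(0,1/10]$, $\gamma\in(0,1/20]$ and $g\in(0,\infty)^k$, and put $n_i=g_i^{-2}$. Under $\mathbb P_0$, let the rewards be independent unit-variance Gaussians with means $\mu^0_i\in(-g_i,0]$. Obtain $\mathbb P_i$ by raising the mean of arm $i$ by $g_i$. Suppose that at a deterministic time $T$ an algorithm has $\mathrm{FDR}(\mathcal S_T)\le\delta$ under $\mathbb P_0,\dots,\mathbb P_k$, and $\mathrm{TPR}(\mathcal S_T)\ge1-\delta$ under $\mathbb P_1,\dots,\mathbb P_k$. Then*
$$T\ge\rho(n)\log(1/\delta)\qquad\text{and}\qquad T\ge2(1-3\delta-6\gamma)\,\Phi(n)-c_\gamma\,\rho(n)L(D).$$

For a class $\mathcal M$ of instances, let $T^*(\mathcal M)$ be the least $T$ at which some algorithm has FDR at most $\delta$ on all instances, and TPR at least $1-\delta$ on all instances of $\mathcal M$ that have a non-null. The algorithm may depend on $\mathcal M$. We consider two classes:

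- For $g\in(0,1]^k$, $\mathcal M(g)$ consists of the instances with $|\mu_i|=g_i$ for all $i$.
- For $\Delta\in(0,1]$, $\mathcal M_\Delta$ consists of the instances whose non-null means are all at least $\Delta$.

**Corollary 1.** *Let $\delta\le1/10$.*

1. *For every $\mathcal K$ and $g$, the bound $T_1$ with $\Delta=\min_ig_i$ and $\gamma=1$ satisfies*
$$T_1\lesssim L(d)\,L(D)\,L(k/\Delta)\;T^*(\mathcal M(g))\qquad\text{on }\mathcal M(g).$$
2. *If $\delta\le1/\log(eD)$, then $T^*(\mathcal M_\Delta)\asymp\Delta^{-2}(\Phi+\rho\log(1/\delta))$.*
3. *Along any sequence of problems with $\delta\to0$ and $\rho\,(\log(1/\delta)+L(D))=o(\Phi)$,*
$$T^*(\mathcal M_\Delta)=(2+o(1))\,\Delta^{-2}\,\Phi.$$

When $|\mathcal K|$ and $1/\Delta$ are polynomial in $k$, the ratio in part 1 is $O((\log\log k)^3)$. If $\rho L(1/\Delta)=o(\Phi)$ in part 3, then Theorem 1 comes within $\gamma$ of the optimal constant without knowing $\Delta$. The lower bounds use independent rewards. So in the regime of part 3, allowing arbitrary dependence does not change even the leading constant.

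**Example: a node and its neighbors.** Let the superarms be the closed neighborhoods of a graph, as in the sensor example of XWR. Then $|\mathcal K|\le k$, so all three factors in part 1 are at most $L(k/\Delta)$, for every graph.

Suppose now that every closed neighborhood has size $d$. Summing the constraints gives $|y|\le k/d$ on $\mathcal Y$, and by concavity $y_i=1/d$ is optimal. Thus $\rho=k/d$, $\Phi=(k/d)\log(ed)$ and $D\le d$. If $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(\log d)$, then
$$T^*(\mathcal M_\Delta)=(2+o(1))\,\frac{k\log d}{d\,\Delta^2}.$$

**Example: the cost of unweighted rejection rules.** Call $\mathcal S_T$ *self-consistent* if $p_i\le\delta|\mathcal S_T|/k$ for all $i\in\mathcal S_T$, where each $p_i$ is an $\mathcal F_T$-measurable statistic that is superuniform whenever arm $i$ is null. Taking $p_i=1/e_i$ shows that this includes e-BH. It therefore covers the FDR procedures of JJ, XWR and [15].

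**Proposition 4.** *Let $\delta\le1/10$, and let the rewards be independent unit-variance Gaussians. Suppose there are $w$ non-nulls, each of mean $\Delta$, and no two share a superarm. If a self-consistent $\mathcal S_T$ has FDR at most $\delta$ and TPR at least $1-\delta$, then*
$$T\ge2w\Delta^{-2}\big(0.7\log(k/w)-\log2\big).$$

For instance, let $\mathcal K$ consist of $w=\lceil\log k\rceil$ singletons and one superarm holding all other arms, and let the singletons be the non-nulls. For fixed $\delta$ and $\Delta$, self-consistent procedures need $\Omega(\log^2k)$ rounds, whereas $T_2=O(\log k)$.

With single-arm queries, take one mean equal to $k^{-1/2}$ and the rest equal to $-1$. Self-consistent procedures need $\Omega(k\log k)$ rounds, whereas $T_1=O(k\log\log k)$. So the $\log k$ in Fact 4 cannot be removed by a better analysis of e-BH.

**Example: multiple agents.** Appendix B gives matching minimax bounds when $b$ agents each query a superarm in every round. In particular, if any $b$ arms may be queried together and $\delta\le1/10$, then $T^*(\mathcal M_\Delta)\asymp\Delta^{-2}((k/b)\log(1/\delta)+\log k)$.

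## 6 Conclusion and limitations

We have extended the sample complexity theorem of XWR to arbitrary families of superarms with arbitrarily dependent rewards. One packing both guides the queries and divides the error budget, and its entropy appears in both the upper and the lower bounds.

Three gaps remain. First, we do not know whether the full product $L(d)L(k/\Delta)$ in $T_1$ is necessary. Second, for very rich families $L(D)$ can be of order $\log k$. Appendix B shows that $\Phi$ can then overestimate the sample complexity by that factor, so a different quantity is needed there. Third, Theorem 2 concerns worst cases with a single non-null, and instances with many non-nulls or favorable correlations may be easier. We have also not optimized the numerical constants.

## A Proofs

### A.1 Proofs of results in Sections 2 and 3

**Proof of Proposition 1.** Monotonicity and homogeneity are immediate. For part 1, use $u\le u\log(e/u)\le1$ on $[0,1]$, and note that $\mathcal Y$ contains the unit vectors and $(1/k,\dots,1/k)$. Part 2 is linear programming duality.

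For part 3, the objective is strictly concave and has infinite slope at $y_i=0$. Since $\mathcal Y$ contains a positive point, the maximizer is unique and positive. The constraints are linear, so there are Karush–Kuhn–Tucker multipliers $x\ge0$ with $n_i\log(1/y_i)=\sum_{K\ni i}x_K$. Complementary slackness gives
$$|x|=\sum_Kx_Ky(K)=\sum_in_iy_i\log(1/y_i)\le\Phi(n).\qquad\square$$

**Proof of Proposition 2.** Stage $u$ makes queries only if $1\le|\mathcal C_u|<sv_u$, so the procedure terminates. We have $M_u\le17\cdot2^u\epsilon^{-2}\ell$ and $\sum_u2^uv_u\le\sum_u(2\eta)^u\le27/25$. The number of rounds is therefore at most $\sum_usv_uM_u\le19s\epsilon^{-2}\ell$.

By Fact 1, stage $u$ keeps a given null with conditional probability at most $e^{-M_u\epsilon^2/8}\le\eta^{2^{u+1}}$. The same bound holds for dropping a given arm of mean at least $\epsilon$. Summing over $u$ proves the last claim.

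Put $\mathcal C_u=\emptyset$ for stages that are not reached. A null in $\mathcal C$ belongs to $\mathcal C_u$ with probability at most $\prod_{j<u}\eta^{2^{j+1}}=v_u^2$. The FDP of the output is at most $\sum_u|\mathcal C_u\cap\mathcal H_0|/(sv_u)$. Its expectation is thus at most $|\mathcal C\cap\mathcal H_0|\sum_uv_u/s\le2|\mathcal C\cap\mathcal H_0|/s$. $\square$

**Proof of Proposition 3.** In Algorithm 2, the counts $N_i$ are $\mathcal F_0$-measurable. By Fact 1, a null $i$ is a candidate with probability at most $\eta y_i$. Since $|y|\le\rho$, Proposition 2 bounds the expected FDP of the epoch's output by $2\eta$.

In Algorithm 3, condition on the past at the end of the pilot. This fixes $y$, the $N_i$, the $\theta_i$ and the $G_j$. A null $i\in G_j$ has $\hat\mu_i\ge\theta_i$ with probability at most $e^{-N_i\theta_i^2/2}=\eta y_i$. Each of the at most $r$ calls to Algorithm 1 therefore has expected FDP at most $2\eta$.

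The FDP of a union is at most the sum of the FDPs of its parts. Hence
$$\mathbb E\sup_t\mathrm{FDP}(\mathcal S_t)\le\sum_{r\ge1}2(r+1)\eta_r\le2\delta\sum_{r\ge1}(r+2)^{-2}\le\delta.\qquad\square$$

### A.2 Proof of Theorem 1

We first analyze one epoch of each exploration component.

**Lemma 1.** *An epoch of Algorithm 2 rejects any given arm with $\mu_i\ge(1+\beta)\epsilon$ with probability at least $1-3\eta$.*

*Proof.* The count $N_i$ is a sum of independent indicators. By Proposition 1, its mean is at least $a(\log(1/y_i)+\beta^{-2}\ell)$. The threshold on $N_i$ is $1-\beta$ times this number. By Fact 2, it is missed with probability at most $e^{-a\ell/2}\le\eta$. If it is met, Fact 1 bounds the conditional probability of $\hat\mu_i<\epsilon$ by $e^{-N_i\beta^2\epsilon^2/2}\le\eta$. Proposition 2 accounts for the last $\eta$. $\square$

**Lemma 2.** *In Algorithm 3, $y\in\mathcal Y$ at all times. Every arm with $\theta_i\le1$ lies in some $G_j$, and the epoch lasts at most $42B$ rounds.*

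*Proof.* Initially $y(K)\le d2^{-P}\le1$. At the end of a phase, $y(K\cap U)\le1/4$ for every $K$. The updated weight of $K$ is thus at most $2\cdot\frac14+\frac12\cdot1=1$.

The allowances sum to at most $2B$, so the pilot and the replay each take at most $2B$ rounds. In particular $\theta_i^2\ge\ell/B>2^{-r}$, which proves the second claim. For $i\in G_j$ we have $2^j\le2\theta_i^{-2}\le N_i/\ell$. By Proposition 2 and (2), the calls to Algorithm 1 take at most
$$19\ell\sum_j2^jy(G_j)\le19\sum_iy_iN_i\le38B$$
rounds. $\square$

The next lemma is the main step. It says that the pilot gives a non-null arm enough queries to pay for its final weight.

**Lemma 3.** *Fix $\Delta\in(0,1]$ and an arm $i$ with $\mu_i\ge\Delta$. If*
$$B\ge2^{14}h\big(H\Phi(n)+m\rho(n)\big), \tag{3}$$
*then $\theta_i\le\Delta_i/2$ with probability at least $1-\eta$.*

*Proof.* For each arm $a$, let $j_a$ be the least $j$ with $2^{-j}\le\Delta_a/2$. Then $4n_a\le4^{j_a}<16n_a$. Put $j^*=\max_aj_a$. Since $2^{j^*}\le16\rho(n)\le B$, we have $j^*\le r$.

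In Steps 1–3 we fix a phase $q$ and condition on the past at its start. Let $y$ be the current packing, and write $\langle n,y\rangle=\sum_an_ay_a$.

*Step 1: the allowance is large.* Suppose $q\le P$, and put $p=P+1-q$. All weights are at most $2^{-p}$, so $\log(e/y_a)\ge p/2$. This gives $\langle n,y\rangle\le2\Phi(n)/p$. Also $p\le2\log(ek)\le2\Phi(n)$, so $1\le2\Phi(n)/p$. If instead $q>P$, we use $\langle n,y\rangle\vee1\le\rho(n)$. In both cases (3) gives $A_q\ge2^{12}h(\langle n,y\rangle\vee1)$. Since $t_{j_a}\le2^7hn_a$,
$$\lfloor A_q\rfloor\ge2^{11}h\langle n,y\rangle\ge16\sum_ay_at_{j_a}. \tag{4}$$

*Step 2: level $j^*$ is usually completed.* Let $R_a\le t_{j^*}$ be the number of rewards recorded for arm $a$ during levels $0,\dots,j^*$. Suppose $j_a\le j<j^*$. Then $\Delta_a>\Delta$, so $|\mu_a|\ge\Delta_a$. If $R_a>t_j$, the arm did not settle at checkpoint $j$. Its first $t_j$ rewards then have a mean that deviates from $\mu_a$ in the direction of zero by at least $\Delta_a-2^{-j}\ge2^{-j_a}$. By Fact 1,
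$$\mathbb P(R_a>t_j)\le\exp(-h4^{j-j_a+1}).$$
It follows that for every arm $a$,
$$\mathbb E(R_a-t_{j_a})_+\le\sum_{j=j_a}^{j^*-1}t_{j+1}\mathbb P(R_a>t_j)\le t_{j_a}\sum_{v\ge1}4^ve^{-h4^v}\le t_{j_a}e^{-h}.$$

Each query records rewards of arms with total weight above $1/4$. If the phase ends before level $j^*$ is completed, then (4) gives
$$\sum_ay_aR_a\ge\lfloor A_q\rfloor/4\ge4\sum_ay_at_{j_a}.$$
Markov's inequality for $\sum_ay_a(R_a-t_{j_a})_+$ shows that this has probability at most $e^{-h}$. No independence between arms is used.

*Step 3: a credit usually reflects enough data.* Say that arm $i$ *settles early* if it settles at a checkpoint $j$ with $2^{-j}\ge2\Delta_i$. For such $j$ we have $\Delta_i<1$, so $\mu_i=\Delta_i\le2^{-j-1}$. By Fact 1, the arm settles there with probability at most $2\exp(-t_j4^{-j}/8)=2e^{-h}$.

Call the phase *bad* if level $j^*$ is not completed or arm $i$ settles early. There are at most $r+1$ checkpoints, so the phase is bad with conditional probability at most $\pi=(2r+3)e^{-h}$.

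Suppose $i$ is credited in a phase that is not bad. Then either it settled at a checkpoint with $2^{-j}<2\Delta_i$, or it has at least $t_{j^*}$ recorded rewards. Either way, it was observed at least $2hn_i$ times in that phase.

*Step 4: counting credits.* By a union bound over sets of $m$ phases and the definitions of $h$ and $m$, the probability of $m$ or more bad phases is at most
$$\binom{P+4m}{m}\pi^m\le\big(e(P+4)\pi\big)^m\le e^{-hm/2}\le\eta.$$
If $i$ is credited $\kappa$ times, its final weight is $y_i=2^{4m-2\kappa}$. Thus $\kappa=2m+\frac12\log_2(1/y_i)$. When fewer than $m$ phases are bad, Step 3 gives
$$N_i\ge2hn_i(\kappa-m)=hn_i\big(2m+\log_2(1/y_i)\big)\ge8n_i\big(\ell+\log(1/y_i)\big).$$
The last inequality uses $hm\ge4\ell$, $h\ge8$ and $y_i\le1$. Hence $\theta_i^2\le\Delta_i^2/4$. $\square$

**Proof of Theorem 1.** The rejection sets are nested by construction, and the FDR claim is Proposition 3. By time $t$, Algorithm 3 has received $\lfloor\beta t\rfloor$ rounds and Algorithm 2 has received at least $(1-\beta)t$. Fix an arm with $\mu_i\ge\Delta$.

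*The bound $T_1$.* Consider an epoch of Algorithm 3 that satisfies (3). On the event of Lemma 3, we have $\mu_i\ge\Delta_i\ge2\theta_i$. By Lemma 2, $i\in G_j$ for some $j$, and $2^{-j/2}<\theta_i\le\mu_i$. By Fact 1, the replay gives $\hat\mu_i<\theta_i$ with conditional probability at most $\eta y_i\le\eta$. Together with Proposition 2, this shows that the epoch rejects $i$ with probability at least $1-3\eta\ge1-\delta$.

It remains to find such an epoch. We have $hm\le4\ell+h$, $H\lesssim L(d)$, $h\lesssim L(d)+\log(r+2)$ and $\ell=\log(1/\delta)+3\log(r+2)$. Since $\rho(n)\le\Phi(n)$, there is an absolute constant $c$ such that (3) follows from
$$2^r\ge c\Big[\rho(n)\log(1/\delta)+\Phi(n)L(d)\big(L(d)+\log(r+2)\big)\Big].$$
The ratio $2^r/\log(r+2)$ is increasing, and $\Phi(n)\le k\Delta^{-2}$ and $d\le k$. So this condition holds for some $r$ with
$$2^r\lesssim\rho(n)\log(1/\delta)+\Phi(n)L(d)L(k/\Delta).$$
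By Lemma 2, that epoch ends within $84\cdot2^r$ rounds of Algorithm 3. Dividing by $\beta$ gives $T_1$.

*The bound $T_2$.* Let $r\ge1$ be the first epoch with $(1+\beta)\epsilon_r\le\Delta$. By Lemma 1, it rejects $i$ with probability at least $1-\delta$. The number of rounds that Algorithm 2 has used by the end of this epoch is at most
$$\frac{2\epsilon_r^{-2}}{1-\beta}\big(\Phi+\beta^{-2}\ell_r\rho\big)+2+19\rho\sum_{u\le r}\epsilon_u^{-2}\ell_u.$$
We have $\epsilon_r\ge\Delta(1+\beta)^{-2}$ and $r\le2+\log(1/\Delta)/\log(1+\beta)$. The last sum is at most $\ell_r$ times a geometric series. So the total is at most
$$\Delta^{-2}\Big[\frac{2(1+\beta)^4}{1-\beta}\,\Phi+c_\beta\,\rho\,\big(\log(1/\delta)+L(1/\Delta)\big)\Big].$$
Dividing by $1-\beta$ and recalling the choice of $\beta$ gives $T_2$. $\square$

### A.3 Proof of Theorem 2

Let $N_i$ count the observations of arm $i$ up to time $T$. All arms are null under $\mathbb P_0$, so $\mathbb P_0(i\in\mathcal S_T)\le\delta$. Also $\mathbb P_i(i\in\mathcal S_T)\ge1-\delta$. Fact 3 gives
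$$\mathbb E_0N_i\ge2n_i\,\mathrm{kl}(\delta,1-\delta)\ge n_i\log(1/\delta),$$
and (2) proves the first bound.

For the second bound, we show that under $\mathbb P_i$ arm $i$ must be observed about $2n_i\log(1/y_i)$ times. We then transfer all $k$ of these requirements to $\mathbb P_0$, where they can be added.

Let $y$ be the maximizer for $\Phi(n)$, and set
$$\lambda=3\gamma^{-2}\log(D/\gamma),\qquad a_i=\log\frac1{\lambda y_i},\qquad \bar a=4\gamma^{-2}\log(1/\gamma),\qquad J=\{i:a_i\ge\bar a\}.$$
For $i\in J$, let $m_i=\lfloor2(1-\gamma)n_ia_i\rfloor$.

Realize the experiment with an independent stack of i.i.d. rewards for each arm. Let $\mathcal G_i$ be generated by the private randomness, the other stacks, and the first $m_i$ entries of stack $i$. On $\mathcal G_i$, the density $d\mathbb P_i/d\mathbb P_0$ is the likelihood ratio $W_i$ of those $m_i$ entries. Under $\mathbb P_i$, $\log W_i$ is normal with mean $v=m_ig_i^2/2\le(1-\gamma)a_i$ and variance $2v$. The event $F_i=\{W_i\le e^{a_i}\}$ therefore satisfies $\mathbb P_i(F_i^c)\le e^{-\gamma^2a_i/4}\le\gamma$.

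*Step 1: arm $i$ is observed often under $\mathbb P_i$.* If $\mathcal S_T$ contains $i$ and another arm, its FDP is at least $1/2$. Hence $\mathbb P_i(\mathcal S_T=\{i\})\ge1-3\delta$. Put $q_i=\mathbb P_0(\mathcal S_T=\{i\})$, so that $\sum_iq_i\le1$. The event $F_i\cap\{N_i\le m_i,\ \mathcal S_T=\{i\}\}$ lies in $\mathcal G_i$, so its $\mathbb P_i$-probability is at most $e^{a_i}q_i$. Consequently,
$$\mathbb P_i(F_i,\ N_i>m_i)\ge1-3\delta-\gamma-e^{a_i}q_i. \tag{5}$$

*Step 2: the likelihood ratios nearly form a packing.* Define $Z_i=y_iW_i\mathbf 1_{F_i}$ for $i\in J$, and $Z_i=0$ otherwise. Under $\mathbb P_0$, these variables are independent, lie in $[0,1/\lambda]$, and have means at most $y_i$.

Let $E_i$ be the event that $Z(K\setminus\{i\})\le1+\gamma$ for every maximal superarm $K\ni i$. This event does not involve stack $i$. Fact 2 and a union bound give
$$\mathbb P_i(E_i^c)=\mathbb P_0(E_i^c)\le De^{-\gamma^2\lambda/3}=\gamma.$$
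If $E_i$ holds for some $i\in K$, then $Z(K)\le1+\gamma+1/\lambda\le1+2\gamma$. So the vector $(Z_i\mathbf 1_{E_i})_i$ always lies in $(1+2\gamma)\mathcal Y$.

*Step 3: adding the requirements.* The events $E_i$, $F_i$ and $\{N_i>m_i\}$ all lie in $\mathcal G_i$. Apply (2) on each sample path, change measure in each term, and use (5):
$$\begin{aligned}(1+2\gamma)T&\ge\sum_{i\in J}\mathbb E_0[N_iZ_i\mathbf 1_{E_i}]\ \ge\ \sum_{i\in J}(m_i+1)\,y_i\,\mathbb P_i(E_i,F_i,N_i>m_i)\\&\ge2(1-\gamma)\sum_{i\in J}n_ia_i\big[(1-3\delta-2\gamma)y_i-q_i/\lambda\big].\end{aligned}$$
Part 3 of Proposition 1 gives $n_ia_i\le n_i\log(1/y_i)\le\Phi(n)$. Thus $\sum_{i\in J}n_ia_iq_i/\lambda\le\gamma\Phi(n)$. Moreover,
$$\sum_{i\in J}n_iy_ia_i\ge\sum_{i=1}^kn_iy_i(a_i-\bar a)\ge\Phi(n)-(1+\log\lambda+\bar a)\rho(n).$$
Since $1-3\gamma\le(1-\gamma)/(1+2\gamma)\le1$, we conclude that
$$T\ge2(1-3\gamma)(1-3\delta-3\gamma)\Phi(n)-2(1+\log\lambda+\bar a)\rho(n).$$
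The first coefficient is at least $2(1-3\delta-6\gamma)$, and the second is at most $c_\gamma L(D)$. $\square$

### A.4 Proofs of the remaining results in Section 5

**Proof of Corollary 1.** With $\gamma=1/20$, the two bounds of Theorem 2 combine to give
$$\Phi(n)+\rho(n)\log(1/\delta)\lesssim\Big(1+\frac{L(D)}{\log(1/\delta)}\Big)T. \tag{6}$$
For part 1, use base means $-g_i$ and shifts $2g_i$. Then $\mathbb P_1,\dots,\mathbb P_k\in\mathcal M(g)$, and the claim follows from (6) and homogeneity.

For the lower bounds in parts 2 and 3, use base means $0$ and shifts $\Delta$. In part 2 we have $L(D)\le1+\log(1/\delta)$, so (6) suffices. In part 3, use the second bound of Theorem 2 with $\gamma$ fixed but arbitrarily small.

For the upper bounds, run a single epoch of Algorithm 2 with $\epsilon=\Delta/(1+\beta)$ and $\eta=\delta/27$. By Lemma 1 and the proof of Proposition 3, it has the required FDR and TPR. By Proposition 2, it lasts at most $\Delta^{-2}[(2+\gamma)\Phi+c_\gamma\rho\log(1/\delta)]$ rounds, for any fixed $\gamma\in(0,1]$. $\square$

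**Proof of Proposition 4.** If $|\mathcal S_T|>2w$, the FDP exceeds $1/2$, so this has probability at most $2\delta$. Let $A_i=\{p_i\le2\delta w/k\}$. Self-consistency and the TPR guarantee give
$$\sum_{i\in\mathcal H_1}\mathbb P(A_i)\ge(1-3\delta)w\ge0.7w.$$
If $\mu_i$ is reset to $0$, then $A_i$ has probability at most $w/k$. Fact 3 and the inequality $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$ yield
$$\Delta^2\,\mathbb E[N_i]/2\ge\mathbb P(A_i)\log(k/w)-\log2.$$
Sum over $i\in\mathcal H_1$ and use $\sum_{i\in\mathcal H_1}N_i\le T$. $\square$

## B Extension to multiple agents

Suppose $b$ agents each choose a superarm of $\mathcal K$ in every round, and one reward is observed for each arm in the union. Let $T_b^*$ be the resulting value of $T^*(\mathcal M_\Delta)$. The quantities $\rho$, $\Phi$ and $D$ still refer to $\mathcal K$.

**Proposition 5.** *If $\delta\le1/10$ and $\delta\le1/\log(eD)$, then*
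$$T_b^*\asymp\Delta^{-2}\Big[\frac{\Phi+\rho\log(1/\delta)}b+\log(k/\delta)\Big].$$

*Proof.* On the instances of Theorem 2, one agent can simulate a round of $b$ agents in $b$ rounds. So (6) gives the first term of the lower bound. An agent with the family $\{[k]\}$ can simulate such a round in one round. That family has $\Phi=\log(ek)$ and $\rho=D=1$, so (6) also gives the second term.

For the upper bound, put $\epsilon=\Delta/2$, $\eta=\delta/27$ and $\ell=\log(1/\eta)$. Take $x$, $y$ and $z$ as in Section 3.1, and define
$$\omega=x+\ell z,\qquad y_i'=y_i\vee k^{-1},\qquad f_i=\log\frac1{\eta y_i'}.$$
Then $|\omega|\le\Phi+\rho\ell$, $\sum_{K\ni i}\omega_K\ge f_i$, $\ell\le f_i\le\log(k/\eta)$ and $|y'|\le2\rho$.

For $\lceil32\epsilon^{-2}(|\omega|/b+\log(k/\eta))\rceil$ rounds, let every agent draw independently from $\omega/|\omega|$. In each round, arm $i$ is observed with probability at least $\frac12(1\wedge bf_i/|\omega|)$. Its count therefore satisfies $\mathbb EN_i\ge16\epsilon^{-2}f_i$. By Fact 2, $N_i\ge2\epsilon^{-2}f_i$ with probability at least $1-\eta$.

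Let $\mathcal C$ consist of the arms that reach this count and have sample mean at least $\epsilon$, and reject $\mathrm{Confirm}(\mathcal C,2\rho,\epsilon,\eta)$. By Fact 1, a null enters $\mathcal C$ with probability at most $\eta y_i'$, and a non-null enters with probability at least $1-2\eta$. By Proposition 2, the FDR is at most $2\eta$ and the TPR is at least $1-3\eta$.

With $b$ agents, stage $u$ of Algorithm 1 takes at most $(|\mathcal C_u|/b+1)M_u$ rounds. It makes queries only if $2\rho v_u>1$, which implies $2^u\ell\le\log(2k/\eta)$. The call therefore takes at most $38\rho\epsilon^{-2}\ell/b+34\epsilon^{-2}\log(2k/\eta)$ rounds. $\square$

Taking $\mathcal K$ to be the singletons gives the rate stated in Section 5 for the family of all $b$-subsets. Viewed as a family in its own right, the latter has $\Phi=(k/b)\log(eb)$ and $D=\binom{k-1}{b-1}$. For $b=\lceil\sqrt k\rceil$ and $\delta=1/10$, we obtain
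$$T^*(\mathcal M_\Delta)\asymp\Delta^{-2}\sqrt k\asymp\Delta^{-2}\,\Phi/L(D).$$
Thus the factor $L(D)$ in (6) cannot be improved in general.
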